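# The Resolution Limit of the Discrete Inverse Laplace Transform under Positivity and Detailed Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaginary-time quantum Monte Carlo data are noisy samples of the two-sided Laplace transform of a positive spectrum that obeys detailed balance. Condition numbers do not see positivity. We determine, asymptotically, what such data reveal when positivity is imposed.

Fix the temperature, the spectrum, and a frequency at which the spectral measure has a positive finite derivative. Let the number of equidistant samples tend to infinity and the error bound $\varepsilon$ tend to zero, at any relative speed. We prove that, at a scale $\Delta$ given by a rational Christoffel function, the spectra compatible with the data have a universal set of local limits. These are exactly the positive measures with the same band-limited part as Lebesgue measure (the even ones, at frequency zero). No regularity is required away from the chosen frequency. In particular, the optimal bounds on a Lorentzian smearing of width $y\Delta$ tend to $\tanh(\pi y)$ and $\coth(\pi y)$ times the true density.

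For three classes of spectra with continuous positive density, we also compute $\Delta$ with its sharp constant. With $L=\log(1/\varepsilon)$ and at least $L$ samples, $1/\Delta$ grows like $\log L$ for exponential or slower decay. It grows like $(L/\log L)^{1-1/\alpha}$ for decay $\exp(-at^\alpha)$ with $\alpha>1$, and like $L/\log L$ for bounded densities on finitely many compact intervals.

## 1 Introduction

Quantum Monte Carlo (QMC) simulations deliver finitely many noisy values of

$$F(s)=\int_{-\infty}^{\infty}e^{-st}f(t)\,dt,\qquad 0\le s\le\beta,$$

and the *analytic continuation* (AC) problem asks for the spectrum $f$. Hofmann, Chuna, Dornheim and Hecht [1] showed that equidistant discretizations are super-exponentially ill-conditioned. They also showed that detailed balance, $f(-t)=e^{-\beta t}f(t)$, leads to Chebyshev–Vandermonde systems with better bounds, and they proposed studying the effect of other physical constraints.

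The most widely used constraint is $f\ge0$. It is nonlinear, so its effect cannot be read off a condition number. The natural object is instead the set of *all* positive spectra that fit the data. We describe this set near a fixed frequency, in the limit of many accurate samples.

Theorem 1 applies wherever the true spectrum has a positive finite derivative. It says that the data and positivity together act as an ideal low-pass filter. Local oscillations with period above a scale $\Delta$ are determined, and the remaining ones are restricted by positivity alone.

Theorem 2 computes $\Delta$ for continuous positive densities with regular decay. It shows that the resolution at a fixed frequency is governed by the high-frequency tail, even when nothing about that tail is supplied to the reconstruction.

Section 2 converts the data into an interpolation problem. Sections 3 and 4 state and discuss the two theorems, and Section 5 concludes. The main proofs are in the appendices.

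### 1.1 Mathematical presentation of the positive AC problem

We replace $f$ by its even part $d\nu=\frac12(f(t)+f(-t))\,dt$ and allow general measures. Under detailed balance this loses no information, and

$$F_\nu(s)=\int_{\mathbb R}\frac{\cosh((\beta/2-s)t)}{\cosh(\beta t/2)}\,d\nu(t).\tag{1}$$

A *spectrum* is a finite, even, positive measure on $\mathbb R$. As in [1], we sample at $s_i=ih$, where $h=\beta/(2n_s)$ and $i=0,\dots,n_s$. Given the true spectrum $\nu$, the *admissible set* is

$$\mathcal A(\varepsilon)=\Big\{\sigma\text{ a spectrum}:\ \max_i|F_\sigma(s_i)-F_\nu(s_i)|\le\varepsilon\Big\}.$$

We fix $t_0\ge0$ and assume

$$\lim_{x\downarrow0}\frac{\nu([t_0,t_0+x])}{x}=\lim_{x\downarrow0}\frac{\nu([t_0-x,t_0])}{x}=f_0\in(0,\infty).\tag{H}$$

This holds almost everywhere with respect to the absolutely continuous part of $\nu$. The magnification of $\sigma$ at scale $\delta$ is

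$$\sigma^\delta(A)=\frac{\sigma(t_0+\delta A)}{f_0\,\delta}.$$

By (H), $\nu^\delta$ tends to Lebesgue measure as $\delta\to0$. Convergence of measures is always vague, that is, tested against continuous functions of compact support.

Throughout, $\beta,\nu,t_0$ are fixed. Limits are taken along an arbitrary sequence with $n_s\to\infty$ and $\varepsilon\to0$, whose index we suppress.

### 1.2 Physical origin of the constraints

A spectrum is a thermal average of squared matrix elements, which gives positivity. Detailed balance expresses thermal equilibrium. The Fourier transform of $\nu$ is the symmetrized real-time correlation function, so a resolution $\Delta$ corresponds to a time horizon $2\pi/\Delta$. Hypothesis (H) concerns the continuous spectrum and does not hold at an isolated line.

If the measured values are within $\varepsilon$ of the true ones, the set of spectra fitting them within $2\varepsilon$ lies between $\mathcal A(\varepsilon)$ and $\mathcal A(3\varepsilon)$. Theorem 1 is insensitive to such constant factors.

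### 1.3 Related work

The linear theory of resolution rests on singular values [2, 3, 4]. Trefethen [5] showed that continuation along a half-strip loses digits exponentially fast. This is the linear counterpart of the $\log\log(1/\varepsilon)$ law in Theorem 2(a).

Nevanlinna–Pick interpolation exploits positivity for exact data [6, 7], and Grabovsky [8] studied least-squares fitting of Stieltjes functions. For noisy data, Lawrence [9], Abbott et al. [10], and Mutzel and Tilloy [11] compute optimal bounds on smeared spectra by convex optimization. We determine the asymptotic size of such bounds. We know of no earlier limit theorem for the admissible set.

The closest mathematical results concern sine-kernel universality. For orthogonal polynomials, see Lubinsky [12] and especially Eichinger, Lukić and Simanek [13], who need only a local hypothesis. Lemma A.2 adapts their shifted rescaling of transfer matrices to interpolation nodes. Deckers and Lubinsky [14] treat rational functions whose poles have a prescribed distribution. These works concern reproducing kernels and involve no noise. The new steps here are the reduction of noisy data to a subset of exact data and the identification of the whole solution set.

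| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\nu,\sigma$ | true and candidate spectra | $v$ | transformed frequency |
| $\mathcal A(\varepsilon)$ | admissible set | $z_k=ib_k$ | interpolation nodes |
| $\mathcal K$ | universal limit class | $S$ | set of node indices |
| $\Delta$ | resolution | $\lambda_S$ | rational Christoffel function |

## 2 The detailed-balanced AC problem as an interpolation problem

We first express the data through a Cauchy transform. We then select the values that carry information above the noise.

### 2.1 Rewriting the discrete data

For $k=1,\dots,n_s$, put

$$v=\frac2h\sinh\frac{ht}2,\qquad \omega_k=\frac{(2k-1)\pi}{\beta},\qquad b_k=\frac2h\sin\frac{h\omega_k}2,\qquad z_k=ib_k .$$

The $b_k$ increase strictly, and $2\omega_k/\pi\le b_k\le\omega_k$. We regard spectra also as measures in $v$, and write

$$v_0=v(t_0),\qquad m_\sigma(z)=\int\frac{d\sigma}{v-z},\qquad m=m_\nu .$$

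**Proposition 1.** *Let $\sigma$ be a spectrum.*

*(a) If $\sigma\in\mathcal A(\varepsilon)$, then $|m_\sigma(z_k)-m(z_k)|\le\beta k\varepsilon$ for all $k$.*

*(b) If $\sigma(\mathbb R)=\nu(\mathbb R)$, then $\max_i|F_\sigma(s_i)-F_\nu(s_i)|\le\frac4\beta\sum_k|m_\sigma(z_k)-m(z_k)|$.*

*Proof.* Let $n=n_s$ and $x=\cosh(ht)$. By the Chebyshev structure observed in [1], the kernel of (1) at $s_i$ is $T_{n-i}(x)/T_n(x)$. Its residue at $x_k=\cos(h\omega_k)$ is $\sin(\omega_ks_i)\sin(h\omega_k)/n$, and $x-x_k=h^2(v^2+b_k^2)/2$. For $i\ge1$, partial fractions give

$$F_\sigma(s_i)=\frac4\beta\sum_{k=1}^{n}\cos\frac{h\omega_k}2\,\sin(\omega_ks_i)\operatorname{Im}m_\sigma(z_k).$$

Together with $F_\sigma(0)=\sigma(\mathbb R)$, this proves (b).

The vectors $(\sin\omega_ks_i)_{i=1}^n$ are orthogonal with squared norm $n/2$ when the last entry has weight $1/2$. Inverting the formula bounds the error in $\operatorname{Im}m_\sigma(z_k)$ by $\beta\varepsilon/(2\cos(h\omega_k/2))$. Moreover,

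$$\cos(h\omega_k/2)\ge(n-k+1)/(2n)\ge1/(2k).$$

Evenness gives $\operatorname{Re}m_\sigma(z_k)=0$, and (a) follows. ∎

### 2.2 Selecting the data above the noise

For $S\subset\{1,\dots,n_s\}$, let $D_S(v)=\prod_{k\in S}(1+v^2/b_k^2)$. With $p$ ranging over polynomials of degree less than $|S|$, define

$$\lambda_S=D_S(v_0)\min_{p(v_0)=1}\int\frac{|p|^2}{D_S}\,d\nu,\qquad \gamma_k(S)=\frac{|D_S'(z_k)|}{2}\min_{p(z_k)=1}\int\frac{|p|^2}{D_S}\,d\nu\quad(k\in S).\tag{2}$$

Lemma A.1 shows that $\gamma_k(S)$ measures the freedom left in $m(z_k)$ when the other values indexed by $S$ are known exactly.

**Definition 1.** The set $S$ is *stable* if $\gamma_k(S)\ge\varepsilon$ for all $k\in S$. It is *complete* if $\gamma_j(S\cup\{j\})\le\varepsilon$ for all $j\notin S$.

**Proposition 2.** *There is a set that is both stable and complete.*

*Proof.* We maximize a determinant, as for Fekete points. Let $G_S>0$ be the Gram determinant in $L^2(\nu)$ of the functions $1/(v-z_k)$, $k\in S$, with $G_\emptyset=1$. These functions span the quotients $p/\Pi$, where $\Pi=\prod_{k\in S}(v-z_k)$.

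The ratio $G_S/G_{S\setminus k}$ is the least squared norm of such a quotient with residue $1$ at $z_k$, that is, with $p(z_k)=\Pi'(z_k)$. Comparison with (2) gives

$$\gamma_k(S)=b_k\,\frac{G_S}{G_{S\setminus k}}\prod_{l\in S\setminus k}\frac{b_k+b_l}{|b_k-b_l|}.\tag{3}$$

Choose $S$ to maximize

$$G_S\prod_{k\in S}\frac{b_k}{\varepsilon}\prod_{\substack{k,l\in S\\k<l}}\frac{b_l+b_k}{b_l-b_k}.$$

Adding $j$ multiplies this quantity by $\gamma_j(S\cup\{j\})/\varepsilon$. Removing $k$ multiplies it by $\varepsilon/\gamma_k(S)$. Both factors are at most $1$. ∎

## 3 Universality of the discrete AC problem with positivity enforced on the solution

We introduce the limit class, state the main theorem, and apply it to bounds on smeared spectra.

### 3.1 The limit class

Let $PW$ be the Paley–Wiener space of functions in $L^2(\mathbb R)$ with Fourier transform supported in $[-\pi,\pi]$.

**Definition 2.** The class $\mathcal K$ consists of the positive measures $\rho$ with

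$$\int|g|^2\,d\rho=\int|g|^2\,dx\qquad\text{for all }g\in PW.$$

This class is classical [15]. The condition expresses that $\rho$ and $dx$ have the same Fourier components in $(-2\pi,2\pi)$. For example, $(1+\cos\tau x)\,dx$ belongs to $\mathcal K$ exactly when $|\tau|\ge2\pi$.

By the sampling theorem, $\mathcal K$ also contains the *comb*, meaning counting measure on $\mathbb Z$, and its translates. Taking $g(x)=\sin(\pi x)/(\pi x)$ shows that $\rho(\{0\})\le1$ for every $\rho\in\mathcal K$.

### 3.2 The local limit of the admissible set

**Theorem 1.** *Let the spectrum $\nu$ satisfy (H), and let $n_s\to\infty$ and $\varepsilon\to0$. Choose stable and complete sets $S$, and put*

$$\Delta=\lambda_S/f_0 .$$

*Then $\Delta\to0$, and the following hold for every fixed $C_0>0$.*

*(i) For every sequence $\sigma\in\mathcal A(C_0\varepsilon)$, the sequence $\sigma^\Delta$ is precompact and all its limit points belong to $\mathcal K$.*

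*(ii) Every $\rho\in\mathcal K$, assumed even if $t_0=0$, is the limit of $\sigma^\Delta$ for some sequence $\sigma\in\mathcal A(C_0\varepsilon)$.*

*Changing the choice of $S$, or multiplying $\varepsilon$ by a fixed constant, changes $\Delta$ by a factor $1+o(1)$.*

*Proof.* See Appendix A. ∎

Part (i) is a stability statement. It applies to every nonnegative fit of the data, on any frequency grid and with any number of unknowns. Neither a penalty term nor a low-dimensional discretization is needed to attain the resolution $\Delta$.

Part (ii) shows that no method does better without further prior information. In particular, the true continuum cannot be distinguished from a row of narrow peaks with spacing $\Delta$. By (i), it can be distinguished from such a row with spacing $r\Delta$, for every fixed $r>1$.

### 3.3 Optimal bounds on smeared spectra

**Corollary 1.** *In the setting of Theorem 1, let $\psi$ be real and continuous, with $\psi(x)=O(x^{-2})$ at infinity. Then*

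$$\sup_{\sigma\in\mathcal A(\varepsilon)}\frac1\Delta\int\psi\Big(\frac{t-t_0}{\Delta}\Big)d\sigma(t)\longrightarrow f_0\sup_{\rho\in\mathcal K}\int\psi\,d\rho,$$

*where $\rho$ is restricted to even measures if $t_0=0$. In particular, for fixed $y>0$, the infimum and supremum over $\mathcal A(\varepsilon)$ of*

$$\frac1\pi\int\frac{y\Delta}{(t-t_0)^2+(y\Delta)^2}\,d\sigma(t)$$

*converge to $f_0\tanh(\pi y)$ and $f_0\coth(\pi y)$, respectively.*

*Proof.* See Appendix A.5. ∎

The convex programs of [9, 10, 11], posed with a uniform error bound, therefore converge to extremal problems of Beurling–Selberg type [16]. The temperature, the noise, the sampling and the true spectrum enter only through $f_0$ and $\Delta$.

## 4 Resolution of the discrete AC problem for regularly decaying spectra

We now compute $\Delta$. Write $L=\log(1/\varepsilon)$, and let $\sim$ mean that the ratio tends to $1$.

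### 4.1 Asymptotic formulas

**Theorem 2.** *Let $d\nu=\bar f(t)\,dt$ be a spectrum, and let $n_s\to\infty$ and $\varepsilon\to0$.*

*(a) Suppose $\bar f$ is continuous and positive, and $-t^{-1}\log\bar f(t)\to a\in[0,\infty)$ as $t\to\infty$. Then*

$$\frac1\Delta\sim\frac{\beta+2a}{2\pi^2}\log N,\qquad N=\min(n_s,L).$$

*(b) Suppose $\bar f$ is continuous and positive, and $-t^{-\alpha}\log\bar f(t)\to a\in(0,\infty)$ for some $\alpha>1$. Then*

$$\frac1\Delta\sim\frac{\alpha}{\pi(\alpha-1)}\left(\frac{a\,\Gamma(\frac{\alpha+1}2)}{\sqrt\pi\,\Gamma(\frac\alpha2)}\right)^{1/\alpha}N^{1-1/\alpha},\qquad N=\min\Big(n_s,\frac{\alpha L}{2(\alpha-1)\log L}\Big).$$

*(c) Suppose $\bar f$ is bounded and vanishes outside a finite union $E$ of nondegenerate compact intervals. Suppose it is continuous and positive in the interior of $E$, which contains $t_0$. Then*

$$\frac1\Delta\sim e_E(t_0)\,N,\qquad N=\min\Big(n_s,\frac{L}{2\log L}\Big),$$

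*where $e_E$ is the density of the equilibrium probability measure of $E$.*

*Proof.* See Appendix B. ∎

### 4.2 The effect of positivity and oversampling

Power-law tails fall under (a) with $a=0$. For $n_s\ge L$, the time horizon is then

$$\frac{2\pi}{\Delta}\sim\frac\beta\pi\log\log\frac1\varepsilon .$$

The required accuracy is thus doubly exponential in the horizon. For $E=[-R,R]$ in (c), the horizon is instead asymptotic to $L/(\sqrt{R^2-t_0^2}\,\log L)$. The candidates $\sigma$ are not required to vanish outside $E$.

This gain comes from positivity. To see this, apply Theorem 1(ii) to an auxiliary spectrum with a power-law tail. Subtracting that spectrum gives signed perturbations of bounded variation whose data are below $\varepsilon$. They remain visible at the coarse scale in (a), and without positivity they could be added to any spectrum.

The formulas also locate the end of useful oversampling. Once $n_s$ exceeds the second entry in $N$, further samples with the same error bound do not improve the resolution to leading order.

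## 5 Conclusion

At any frequency satisfying (H), the positive solutions of the detailed-balanced AC problem have a universal local limit, described by one scale $\Delta$. For the three classes in Theorem 2, this scale is explicit and is set by the decay of the true spectrum.

The results are asymptotic at fixed temperature and frequency. They give no convergence rate, and the formulas of Theorem 2 may be approached slowly. Quantitative estimates at practical noise levels, and the behavior at spectral edges, are not addressed here.

## A Proof: Universality of the admissible set

Constants $c,C>0$ do not depend on $n_s$ or $\varepsilon$. Saying that (i) or (ii) *holds at scale $\delta$* means replacing $\Delta$ by $\delta$ in Theorem 1.

A *Herglotz function* is an analytic self-map of the upper half-plane $\mathbb C_+$. It has a representation

$$g(z)=A_gz+B_g+\int\Big(\frac1{v-z}-\frac{v}{1+v^2}\Big)d\tau_g(v),\qquad A_g\ge0,\quad B_g\in\mathbb R,\quad\tau_g\ge0 .$$

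Locally uniform convergence of Herglotz functions implies vague convergence of their measures. We write $d$ for hyperbolic distance in $\mathbb C_+$, so that $\cosh d(w,i)=(1+|w|^2)/(2\operatorname{Im}w)$. Matrices act as Möbius maps.

### A.1 The Schur algorithm

Put $\varphi_k(z)=\arctan(z/b_k)-\arctan(v_0/b_k)$. Then $B_k=e^{2i\varphi_k}$ is the Blaschke factor with $B_k(z_k)=0$ and $B_k(v_0)=1$.

Start with $g=m$. For each $k\in S$ in turn, put $w_k=g(z_k)$ and replace $g$ by the function $g_1$ defined by

$$\frac{g-w_k}{g-\bar w_k}=B_k\,\frac{g_1-w_k}{g_1-\bar w_k}.\tag{4}$$

All these functions are Herglotz, since $\nu$ has infinite support. Call the last one $q$. Then $m(z)=\Phi_z(q(z))$, where $\Phi_z$ has the matrix

$$\prod_{k\in S}\exp\big(\varphi_k(z)X(w_k)\big),\qquad X(w)=\frac1{\operatorname{Im}w}\begin{pmatrix}-\operatorname{Re}w&|w|^2\\-1&\operatorname{Re}w\end{pmatrix}.\tag{5}$$

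We have $X(w)^2=-I$, and $\cos\varphi_k,\sin\varphi_k$ are linear polynomials divided by $\sqrt{z^2+b_k^2}$. Hence (5) is a real polynomial matrix of degree at most $|S|$, divided by $\sqrt{D_S}$.

An *interpolant* is a Herglotz function agreeing with $m$ at $z_k$ for all $k\in S$. By Nevanlinna's parametrization [17, Ch. IV], for nonempty $S$ the interpolants are exactly the functions $\Phi_z(\tilde q(z))$, where $\tilde q$ is Herglotz or a constant in $\mathbb R\cup\{\infty\}$.

Away from these nodes, the *Weyl disc* $\Phi_z(\mathbb C_+)\subset\mathbb C_+$ is therefore independent of $v_0$. Its hyperbolic distance $d_z$ satisfies $d_z\ge d$.

**Lemma A.1.** *For $j\notin S$,*

$$\gamma_j(S\cup\{j\})=|\Phi_{z_j}'(q(z_j))|\operatorname{Im}q(z_j).$$

*Consequently, if $d_{z_j}(w,m(z_j))\le1/2$, then*

$$|w-m(z_j)|\le C\gamma_j(S\cup\{j\})\,d_{z_j}(w,m(z_j)).$$

*Proof.* Let $N_g(z,\zeta)=(g(z)-\overline{g(\zeta)})/(z-\bar\zeta)$. In (4), use the identity

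$$1-\frac{x-w}{x-\bar w}\,\overline{\Big(\frac{y-w}{y-\bar w}\Big)}=\frac{(\bar w-w)(x-\bar y)}{(x-\bar w)(\bar y-w)}.$$

It shows that $N_g$ is a rank-one kernel plus $H_k(z)\overline{H_k(\zeta)}N_{g_1}$, where $H_k=B_k(g-\bar w_k)/(g_1-\bar w_k)$. The Möbius map $g_1\mapsto g$ has derivative $H_k^2/B_k$.

After all steps, $N_m$ is a kernel of rank at most $|S|$ plus $H(z)\overline{H(\zeta)}N_q$. Here $H$ vanishes at the nodes of $S$, and $|H|^2=|\Phi_z'(q)|\prod_{k\in S}|B_k|$. Since $N_m$ is the Gram kernel of the functions $1/(v-z)$, expansion in the last diagonal entry gives

$$G_{S\cup\{j\}}=G_S\,|H(z_j)|^2\operatorname{Im}q(z_j)/b_j .$$

The identity now follows from (3). The inequality follows because $\Phi_{z_j}$ has no pole in $\mathbb C_+$. Its derivative thus varies by a bounded factor on hyperbolic balls of radius $1/2$. ∎

### A.2 The scaling limit

For $\delta>0$, put

$$\hat w=\frac{w-\operatorname{Re}m(v_0+i\delta)}{\operatorname{Im}m(v_0+i\delta)}.$$

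For a function $g$, let $\hat g(Z)$ be the normalized value of $g(v_0+\delta Z)$. Let $\hat\sigma$ be $\pi$ times the measure of $\hat m_\sigma$.

Since $h\to0$, we have $v'(t)\to1$ uniformly near $t_0$. Also $|v-v_0|\ge|t-t_0|$, so (H) gives $\nu(|v-v_0|\le x)\le Cx$ for all $x>0$. Thus, for every sequence $\delta\to0$,

$$\operatorname{Im}m(v_0+\delta Z)\to\pi f_0,\qquad\hat m(Z)\to i,\tag{6}$$

locally uniformly in $\mathbb C_+$. In particular, $\hat\sigma$ and $\sigma^\delta$ have the same vague limits.

In these coordinates, $\Phi$ has the matrix

$$W(Z)=\prod_{k\in S}\exp\big(\varphi_k(v_0+\delta Z)X(\hat w_k)\big),\qquad W(0)=I.$$

Define

$$\Theta_S(\delta)=\frac{W_{12}'(0)-W_{21}'(0)}2=\delta\sum_{k\in S}\frac{b_k}{v_0^2+b_k^2}\cosh d\big(w_k,m(v_0+i\delta)\big).\tag{7}$$

For fixed $S$ and $h$, this is continuous and tends to $0$ as $\delta\downarrow0$. Indeed, $\operatorname{Im}m(v_0+i\delta)$ has a positive finite limit. The inequality $|m'(z)|\le\operatorname{Im}m(z)/\operatorname{Im}z$ then bounds the real part by $O(\log(1/\delta))$.

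Let $\delta_S$ be the least solution of $\Theta_S(\delta)=\pi$, with $\delta_S=\infty$ if there is none.

**Lemma A.2.** *If $\delta\to0$ and $\Theta_S(\delta)\to\theta<\infty$, then, locally uniformly in $\mathbb C$,*

$$W(Z)\to W_\theta(Z)=\begin{pmatrix}\cos\theta Z&\sin\theta Z\\-\sin\theta Z&\cos\theta Z\end{pmatrix}.$$

*Proof.* For $|z-v_0|\le b_1/2$, we have $|\varphi_k'(z)|\le4\varphi_k'(v_0)$. Also $\|X(w)\|\le2\cosh d(w,i)$. Therefore

$$\|W(Z)\|\le\exp(8\Theta_S(\delta)|Z|)\qquad\text{for }\delta|Z|\le b_1/2.$$

Let $V$ be a subsequential limit. It is entire and real on $\mathbb R$, with $\det V=1$ and $V(0)=I$. For $Z$ in either open half-plane, $V(Z)$ maps that half-plane into itself.

Consider the meromorphic function $V(Z)^{-1}(i)$. For $Z\in\mathbb C_+$, it is the limit of $W^{-1}(\hat m)=\hat q$, so it avoids the open lower half-plane. For $\operatorname{Im}Z\le0$, it avoids that half-plane by the mapping property. By Liouville's theorem it is constant, and it equals $i$.

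Thus $V$ fixes $i$ and, by reality, also $-i$. Hence $V=\exp(\chi(Z)X(i))$, where $\chi$ is real entire, $\chi(0)=0$, and $\operatorname{Im}\chi\ge0$ on $\mathbb C_+$. The Herglotz representation makes $\chi$ linear. By (7), its slope is $\theta$. ∎

### A.3 What the data determine

**Lemma A.3.** *Suppose $\delta=\delta_S\to0$.*

*(a) We have $\lambda_S\sim f_0\delta$. The fraction of the minimizing integral for $\lambda_S$ that comes from outside any fixed neighborhood of $v_0$ tends to zero.*

*(b) If $S$ is stable, then (i) holds at scale $\delta$.*

*Proof.* By Lemma A.2, $W_{21}\to-\sin\pi Z$. For each fixed $j\in\mathbb Z$, it eventually has a simple real zero $x_j\to j$, with $x_0=0$. For finite nonempty $J\subset\mathbb Z$, put

$$g_J(Z)=\frac{W_{21}(Z)}{\prod_{j\in J}(Z-x_j)}\longrightarrow g_J^\infty(Z)=\frac{-\sin\pi Z}{\prod_{j\in J}(Z-j)}\in PW .$$

As a function of $v$, $g_J=p/\sqrt{D_S}$ with $p$ real and $\deg p<|S|$.

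Let $r=P/D_S$, with $P$ real and $\deg P\le2|S|-2$. If $c_k$ is its residue at $z_k$, partial fractions give, for every Herglotz function $g$,

$$\sum_{k\in S}2\operatorname{Re}\big(c_kg(z_k)\big)=\int r\,d\tau_g+A_g\lim_{v\to\infty}v^2r(v).\tag{8}$$

The left side is the same for $m$ and for the interpolant $\Phi_z(\infty)$. The latter rescales to $W_{11}/W_{21}\to-\cot\pi Z$. Its measure, multiplied by $\pi$, is supported on the zeros of $W_{21}$ and has masses $\ell_j\to1$ at $x_j$.

For this interpolant and $r=g_Jg_{J'}$, the last term in (8) vanishes. Indeed, either the numerator of $W_{21}$ has degree $|S|$ and $A_g=0$, or $r=O(v^{-4})$. The sampling theorem now gives

$$\int g_Jg_{J'}\,d\hat\nu=\sum_{j\in J\cap J'}\ell_j\,g_J(x_j)g_{J'}(x_j)\longrightarrow\int g_J^\infty g_{J'}^\infty\,dx .\tag{9}$$

For $r=|p|^2/D_S$, the last term in (8) is nonnegative. Thus $\lambda_S$ is at least the mass that this interpolant places at $v_0$, and $g_{\{0\}}$ gives equality. By (6),

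$$\lambda_S=\ell_0\,\delta\operatorname{Im}m(v_0+i\delta)/\pi\sim f_0\delta.$$

Since $\hat\nu\to dx$, (9) shows that large bounded intervals in $Z$ carry almost all of $\int g_{\{0\}}^2d\hat\nu$. This proves (a).

For (b), stability and (2) bound the residue of $g_{\{j\}}^2$ at $z_k$ by

$$\frac1{2\varepsilon}\int g_{\{j\}}^2\,d\nu\le\frac{C\delta}{\varepsilon}.$$

Each further factor $(Z-x_l)^{-1}$ has modulus at most $\delta/b_k$ at that node. For $|J|,|J'|\ge3$, the residue of $g_Jg_{J'}$ is therefore at most $C(\delta/\varepsilon)(\delta/k)^4$. Proposition 1(a) and (8) yield, uniformly for $\sigma\in\mathcal A(C_0\varepsilon)$,

$$\Big|\int g_Jg_{J'}\,d(\hat\sigma-\hat\nu)\Big|\le\frac C\delta\sum_k\frac\delta\varepsilon\Big(\frac\delta k\Big)^4k\varepsilon\le C\delta^4 .\tag{10}$$

The functions $g_J^\infty$ with $|J|=3$ have no common real zero. By (9), (10) and positivity, the measures $\hat\sigma$ are locally uniformly bounded, and hence precompact.

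For $|J|=4$, the extra denominator gives $\int_{|Z|>R}g_J^2\,d\hat\sigma\le C/R^2$ for large $R$. Every limit $\rho$ thus satisfies $\int|g|^2d\rho=\int|g|^2dx$ on the span of these $g_J^\infty$.

This span is dense in $PW$. If $g$ is orthogonal to it, taking $J$ to be four consecutive integers shows that the third differences of $(-1)^jg(j)$ vanish. A square-summable sequence with this property is zero. Convergence in $PW$ is also pointwise, so the isometry extends to all of $PW$. Hence $\rho\in\mathcal K$. ∎

### A.4 What the data leave undetermined

**Lemma A.4.** *If $S$ is complete, then (ii) holds at every scale $\delta\to0$ with $\delta\le\delta_S$.*

*Proof.* The vague topology is metrizable, so we may argue along subsequences and approximate the target. Assume $\Theta_S(\delta)\to\theta\in[0,\pi]$.

The map $W_\theta(Z)$ multiplies $(w-i)/(w+i)$ by $e^{2i\theta Z}$. By Proposition C.1, $\rho/\pi$ is the measure of $W_\theta(Q)$, where $Q$ is Herglotz or a constant in $\mathbb R\cup\{\infty\}$. By Proposition C.2, it suffices to treat

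$$Q(Z)=i+\frac1\pi\int\frac{u(x)\,dx}{x-Z},\qquad u\in C_c(\mathbb R),\quad u>-1,\quad\int u\,dx=\int xu\,dx=0 .\tag{11}$$

*Step 1: a local modification.* Let $g$ be an interpolant with $\hat g\to i$. By Lemma A.2, its parameter $Q_0=W^{-1}(\hat g)$ tends to $i$. Write the measure of $Q_0$ as $\tau/\pi$, so that $\tau\to dx$.

Choose $\chi_0,\chi_1\in C_c(\mathbb R)$ with $\int x^j\chi_l\,dx=\delta_{jl}$ for $j,l\in\{0,1\}$. Adding $o(1)$ multiples of them to $u$ gives a function $\tilde u>-1$ with $\int\tilde u\,d\tau=\int x\tilde u\,d\tau=0$. Then

$$Q_1(Z)=Q_0(Z)+\frac1\pi\int\frac{\tilde u\,d\tau}{x-Z}$$

is Herglotz and tends to $Q$. It defines an interpolant $g_1$ with $\hat g_1\to W_\theta(Q)$.

For $|Z|\ge C$, the vanishing moments give $|Q_1-Q_0|\le C|Z|^{-3}$. Since $\tau([-1,1])\ge c$, we also have $\operatorname{Im}Q_0\ge c\operatorname{Im}Z/|Z|^2$ there. Therefore

$$d_z(g_1(z),g(z))\le\frac{C\delta^2}{|z-v_0|\operatorname{Im}z}\tag{12}$$

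whenever $|z-v_0|\ge C\delta$ and the right side is small.

*Step 2: symmetry.* Apply Step 1 to $g=m$. If $t_0=0$, put $g_2=g_1$.

If $t_0>0$, the bound (12) is $O(\delta)$ at $z=-v_0+\delta Z$, locally uniformly for $Z\in\mathbb C_+$. So $g_1$, rescaled at $-v_0$, still tends to $i$. Since $\nu$ is even, the Schur algorithm based at $-v_0$ has the same value of $\Theta_S(\delta)$.

Apply Step 1 there to $g_1$, with $u(-x)$ in place of $u(x)$, and call the result $g_2$. By the reflected version of (12), the limit at $v_0$ is unchanged. The limit measures at $v_0$ and $-v_0$ are now mirror images.

*Step 3: admissibility.* By (12), $g_2(iy)/m(iy)\to1$ as $y\to\infty$. Hence $g_2$ is the Cauchy transform of a positive measure of mass $\nu(\mathbb R)$. Let $\sigma$ be its even part.

Then $\sigma^\delta$ tends to $\pi$ times the measure of $W_\theta(Q)$, or to the even part of that limit if $t_0=0$. Moreover, $m_\sigma(z_k)=i\operatorname{Im}g_2(z_k)$, which equals $m(z_k)$ for $k\in S$.

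For $j\notin S$, completeness, Lemma A.1 and (12) give

$$|m_\sigma(z_j)-m(z_j)|\le C\varepsilon\delta^2/j^2.$$

By Proposition 1(b), the data error is $O(\varepsilon\delta^2)$. Thus $\sigma\in\mathcal A(C_0\varepsilon)$ eventually. ∎

### A.5 Completion of the proofs

**Lemma A.5.** *Suppose (i) holds at a scale $\delta_1\to0$, and (ii) holds at all scales $\delta\to0$ with $\delta\le\delta_2$. Then $\limsup\delta_2/\delta_1\le1$.*

*Proof.* Otherwise, along a subsequence, the comb is attained at scale $r\delta_1$ for some $r>1$. At scale $\delta_1$, the limit then has mass $r$ at the origin. This is impossible in $\mathcal K$. ∎

*Proof of Theorem 1.* For $\sigma\in\mathcal A(C_0\varepsilon)$, Proposition 1(a) shows that the functions $m_\sigma$ form a normal family. It also shows that every limit agrees with $\int d\nu(t)/(t-z)$ at all points $i\omega_k$. These points violate the Blaschke condition, so the two functions coincide. Hence $\sigma\to\nu$, uniformly over the admissible set.

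If $\delta\to0$ slowly enough, all admissible sequences therefore satisfy $\sigma^\delta\to dx$. If $\delta_S$ stayed bounded below along a subsequence, Lemma A.4 would produce the comb at such a scale. Thus $\delta_S\to0$.

Lemmas A.3 and A.4 now give $\Delta\sim\delta_S$, (i) and (ii). The final assertion follows from Lemma A.5. ∎

*Proof of Corollary 1.* We first show that, eventually,

$$\sigma([t_0-x,t_0+x])\le Cx\qquad\text{for all }x\ge\Delta,\ \sigma\in\mathcal A(\varepsilon).\tag{13}$$

Fix a choice of $\Delta(\varepsilon)$ for each pair $(n_s,\varepsilon)$. Theorem 1 holds along every sequence. Hence there are $n_0,\varepsilon_0,C_1$ such that, for $n_s\ge n_0$, $\varepsilon\le\varepsilon_0$ and $\sigma\in\mathcal A(\varepsilon)$,

$$\sigma(|t-t_0|\le\Delta(\varepsilon))\le C_1\Delta(\varepsilon),\qquad\Delta(2\varepsilon)\le2\Delta(\varepsilon).$$

Adding masses $\varepsilon/2$ at $\pm t_0$ to $\nu$ shows that $\varepsilon\le2C_1\Delta(\varepsilon)$.

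Given $x\in[\Delta(\varepsilon),\varepsilon_0/(4C_1)]$, double the noise level until its resolution first reaches $x$. The resulting level satisfies $\varepsilon'\le\varepsilon_0$ and $\Delta(\varepsilon')\le2x$. Since $\mathcal A(\varepsilon)\subset\mathcal A(\varepsilon')$, this proves (13) for such $x$. For larger $x$, use $\sigma(\mathbb R)\le\nu(\mathbb R)+\varepsilon$.

By (13), $\int_{|x|>R}|\psi|\,d\sigma^\Delta\le C/R$ for $R\ge1$. The first assertion now follows from Theorem 1. The Lorentzian bounds follow from (17) below, and are attained by the combs on $\mathbb Z+\frac12$ and $\mathbb Z$. ∎

## B Proof: Asymptotic formulas for the resolution

We compare $\Delta$ with the scales of the sets $S_n=\{1,\dots,n\}$, where $n\le n_s$ and $n\to\infty$.

### B.1 Reference weights

For a measure $\mu$ with continuous positive density $\mu'$ near $t_0$, put

$$\Lambda_n(\mu)=\mu'(t_0)\Big/\min\Big\{\int|p|^2d\mu:\ \deg p<n,\ p(t_0)=1\Big\}.$$

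We use three classical asymptotics.

**(a)** For $d\mu=dv/\cosh(Av)$, we have $\Lambda_n\sim A\pi^{-2}\log n$. By scaling, it suffices to take $A=\pi$. The orthonormal Meixner–Pollaczek polynomials $P_k(x)$ have generating function $(1-iw)^{-1/2+ix}(1+iw)^{-1/2-ix}$ [18]. Parseval's identity and the singularities at $\pm i$ give

$$\sum_kP_k(x)^2r^{2k}\sim\frac{\cosh\pi x}{\pi}\log\frac1{1-r}\qquad(r\uparrow1).$$

Karamata's Tauberian theorem gives the claim.

**(b)** For $d\mu=e^{-a|v|^\alpha}dv$ with $\alpha>1$, [19, Theorem 1.25] gives $\Lambda_n\sim(n/R_n)U_\alpha(t_0/R_n)$, where

$$R_n^\alpha=\frac{n\sqrt\pi\,\Gamma(\frac\alpha2)}{a\,\Gamma(\frac{\alpha+1}2)},\qquad U_\alpha(x)=\frac\alpha\pi\int_{|x|}^1\frac{y^{\alpha-1}\,dy}{\sqrt{y^2-x^2}}.$$

The function $U_\alpha$ is continuous at $0$, with $U_\alpha(0)=\alpha/(\pi(\alpha-1))$.

**(c)** For Lebesgue measure on a finite union $E$ of intervals and interior $t_0$, we have $\Lambda_n\sim n\,e_E(t_0)$ [20].

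For each of these weights, the minimizers satisfy $p(t_0+x/\Lambda_n)\to\sin(\pi x)/(\pi x)$ locally uniformly [13, Theorem 1.2]. The square of this limit has integral $1$. The minimizers therefore *concentrate*, in the sense of Lemma A.3(a).

We also need a comparison principle. Let $\mu\le C\tilde\mu$ be two sequences whose densities near $t_0$ are equicontinuous and bounded above and away from zero. If the minimizers for $\tilde\mu$ concentrate, using them as trial polynomials gives

$$\Lambda_n(\mu)\ge(1-o(1))\Lambda_n(\tilde\mu).\tag{14}$$

### B.2 The scale of $S_n$

Write $D_n=D_{S_n}$ and $d\mu_n=d\nu/D_n$. In the variable $v$, the density of $\mu_n$ is $\bar f(t)/(D_n(v)\cosh(ht/2))$. These densities satisfy the local conditions for (14). Since $D_{n_s}=\cosh(\beta t/2)$ and $nh\le\beta/2$, we have

$$e^{-Cv^2/n}\cosh\frac{\beta t}2\le D_n\le\cosh\frac{\beta t}2,\qquad |t|\le|v|,\qquad v^{2n}\le t^{2n}e^{\beta|t|/2}.\tag{15}$$

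By (7), $\delta_{S_n}\to0$. We evaluate $\Lambda_n(\mu_n)$ at $v_0$, translating the reference weights by $v_0-t_0=o(1)$. Lemma A.3(a) gives $\Lambda_n(\mu_n)\sim1/\delta_{S_n}$ and shows that the minimizers concentrate.

Fix a small $\eta>0$. Define a smaller weight $\mu^-$ and a larger weight $\mu^+$ as follows.

- In case (a), use $1/\cosh((a+\beta/2\pm\eta)v)$.
- In case (b), use $\exp(-(a\pm\eta)|v|^\alpha)$.
- In case (c), use Lebesgue measure on $E$, with each component shortened or lengthened by $\eta$ at both ends.

By (15), $\mu^-\le C\mu_n$ eventually. Thus (14) gives $\Lambda_n(\mu_n)\le(1+o(1))\Lambda_n(\mu^-)$.

Conversely, for small fixed $\xi>0$, the ratio $v/t$ is uniformly close to $1$ on $|v|\le\xi n$. By (15), $\mu_n\le C\mu^+$ there.

Let $p$ be the minimizer for $\mu^+$ of degree less than $n'$. Take $n'=\lfloor n/\log^2n\rfloor$ in case (a), and $n'=n$ otherwise. We check that $|v|>\xi n$ contributes negligibly to $\int|p|^2d\mu_n$.

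In case (c), there is eventually no mass there. In the other cases, Legendre expansion on $[-1,1]$ gives

$$|p(v)|^2\le(C|v|)^{2n'}\int|p|^2d\mu^+\qquad(|v|\ge1).$$

In case (a), $D_n\ge(1+v^2/b_n^2)^n$, and

$$\sup_{|v|\ge\xi n}(C|v|)^{2n'}(1+v^2/b_n^2)^{-n}\le e^{Cn'\log n-cn}\to0 .$$

In case (b), (15) and $\alpha>1$ give

$$\int_{|v|>\xi n}(C|v|)^{2n}d\nu\le\int_{|t|>cn}(C|t|)^{2n}e^{\beta|t|/2}d\nu\to0 .$$

The argument for (14) therefore yields $\Lambda_n(\mu_n)\ge(1-o(1))\Lambda_{n'}(\mu^+)$.

Now let $\eta\downarrow0$. We use $\log n'\sim\log n$ in case (a), and the continuity of $e_E(t_0)$ in the endpoints in case (c). It follows that $1/\delta_{S_n}$ is asymptotic to the expression in Theorem 2, with $n$ in place of $N$.

### B.3 Stability and completeness of $S_n$

Put $\kappa=0$, $1-1/\alpha$ and $1$ in cases (a), (b) and (c), respectively.

For $k\le n$, we have $|D_n'(z_k)|\ge|D_{n_s}'(z_k)|\ge\beta/2$. Also, $\mu_n\ge e^{-Cn}dv$ on an interval $I\subset[-Cn,Cn]$ of length comparable to $n^{1-\kappa}$. Legendre expansion on $I$ gives $|p(z_k)|^2\le(Cn^\kappa)^{2n}\int_I|p|^2dv$ for $\deg p<n$. Hence

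$$\gamma_k(S_n)\ge\exp(-2\kappa n\log n-Cn).\tag{16}$$

For $j>n$, take $p=(v/z_j)^n$ in (2). This gives

$$\gamma_j(S_n\cup\{j\})\le\frac1{b_j}\int\prod_{k\le n}\frac{v^2}{v^2+b_k^2}\,d\nu .$$

In cases (b) and (c), the right side is at most

$$\frac{C^n}{(n!)^2}\int t^{2n}e^{\beta|t|/2}d\nu\le\exp(-2\kappa n\log n+Cn).$$

In case (a) with $a>0$, it is at most $Ce^{-cn}$. Indeed, $\nu(|t|>n)\le Ce^{-cn}$, and on $|t|\le n$ every factor with $k>n/2$ is at most $1-c$.

For $\kappa>0$, choose integers by rounding

$$n_\pm=\min\Big(n_s,\frac{(1\pm\eta)L}{2\kappa\log L}\Big).$$

In case (a), use $n_-=\min(n_s,cL)$ and $n_+=\min(n_s,CL)$, with $c$ small and $C$ large.

By (16), $S_{n_-}$ is eventually stable. The full index set is trivially complete, so the estimates above make $S_{n_+}$ eventually complete, except possibly when $a=0$ in case (a). Lemmas A.3–A.5 give

$$(1-o(1))\,\delta_{S_{n_+}}\le\Delta\le(1+o(1))\,\delta_{S_{n_-}}.$$

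Letting $\eta\downarrow0$ proves the theorem, apart from the lower bound on $\Delta$ when $a=0$.

For that bound, put $d\nu_\eta=\exp(-\eta\max(|t|-t_0-1,0))\,d\nu$. This spectrum satisfies (a) with $a=\eta$. If $\sigma$ is admissible for $\nu_\eta$, then $\sigma+\nu-\nu_\eta$ is admissible for $\nu$ and agrees with $\sigma$ near $t_0$. Lemmas A.4 and A.5 therefore give

$$\frac1\Delta\le(1+o(1))\frac{\beta+2\eta}{2\pi^2}\log N .$$

Letting $\eta\downarrow0$ completes the proof. ∎

## C Auxiliary results

The first result is classical; see [15]. We include a short proof.

**Proposition C.1.** *Let $\rho\in\mathcal K$. For $y=\operatorname{Im}Z>0$,*

$$\tanh(\pi y)\le\frac y\pi\int\frac{d\rho(x)}{|x-Z|^2}\le\coth(\pi y).\tag{17}$$

*Moreover, $\rho/\pi$ is the measure of a Herglotz function $M$ with $|(M-i)/(M+i)|\le e^{-2\pi y}$.*

*Proof.* The function

$$g(x)=\frac{e^{i\pi x}-e^{2\pi iZ}e^{-i\pi x}}{x-Z}$$

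belongs to $PW$ and has squared norm $\pi(1-e^{-4\pi y})/y$. On $\mathbb R$, the modulus of its numerator lies between $1-e^{-2\pi y}$ and $1+e^{-2\pi y}$. Definition 2 gives (17).

Let $M$ have the Poisson integral in (17) as its imaginary part. Gradient estimates for harmonic functions give $M'=O(e^{-2\pi y})$, uniformly for $y\ge1$. After adding a real constant, $M-i=O(e^{-2\pi y})$ there.

Thus $e^{-2\pi iZ}(M-i)/(M+i)$ is bounded in $\mathbb C_+$ and has boundary modulus at most $1$. By the Phragmén–Lindelöf principle, it is bounded by $1$. ∎

**Proposition C.2.** *Every Herglotz function, and every constant in $\mathbb R\cup\{\infty\}$, is a locally uniform limit in the spherical metric of functions of the form (11).*

*Proof.* Real constants are limits of Cauchy transforms of distant point masses. Positive linear terms are limits of transforms of distant symmetric pairs. Truncating and smoothing the Herglotz representation therefore reduces the claim to functions $\frac1\pi\int u_0(x)\,dx/(x-Z)$ with $0\le u_0\in C_c(\mathbb R)$.

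Let $0\le\chi\le1$ be an even continuous cutoff that equals $1$ near the origin. Put

$$u(x)=u_0(x)-(1-R^{-1})\chi(x/R)>-1.$$

As $R\to\infty$, $\frac1\pi\int\chi(x/R)\,dx/(x-Z)\to i$. This gives the approximation without the moment conditions.

Finally, fix such a $u$ and choose $\chi_0,\chi_1$ as in Lemma A.4, supported in $[1,2]$. For a new parameter $R\to\infty$, subtract from $u$ the function

$$R^{-1}\chi_0(x/R)\int u(y)\,dy+R^{-2}\chi_1(x/R)\int y\,u(y)\,dy .$$

This cancels both moments, preserves $u>-1$ for large $R$, and changes the Cauchy transform by $O(1/R)$ locally uniformly. ∎

## References

1. P.-A. Hofmann, T. Chuna, T. Dornheim, M. Hecht, Analysis of the ill-conditioning of the discrete inverse Laplace transform in Monte Carlo simulations of quantum many-body systems, arXiv:2609.07208.
2. M. Bertero, P. Boccacci, E. R. Pike, On the recovery and resolution of exponential relaxation rates from experimental data, *Proc. R. Soc. Lond. A* 383 (1982).
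3. C. L. Epstein, J. Schotland, The bad truth about Laplace's transform, *SIAM Rev.* 50 (2008).
4. T. Misawa, Analytic origin of Green-function compression in the intermediate representation, arXiv:2605.24814.
5. L. N. Trefethen, Quantifying the ill-conditioning of analytic continuation, *BIT* 60 (2020).
6. J. Fei, C.-N. Yeh, E. Gull, Nevanlinna analytical continuation, *Phys. Rev. Lett.* 126 (2021).
7. T. Bergamaschi, W. I. Jay, P. R. Oare, Hadronic structure, conformal maps, and analytic continuation, *Phys. Rev. D* 108 (2023).
8. Y. Grabovsky, Reconstructing Stieltjes functions from their approximate values: a search for a needle in a haystack, arXiv:2101.02775.
9. S. Lawrence, Model-free spectral reconstruction via Lagrange duality, arXiv:2408.11766.
10. R. Abbott, S. Fields, W. I. Jay, P. Oare, M. Saccardi, The causal bootstrap: bounding smeared spectral functions from non-perturbative Euclidean data, arXiv:2605.20509.
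11. S. Mutzel, A. Tilloy, Certified spectral functions from lattice Monte Carlo data, arXiv:2606.09791.
12. D. S. Lubinsky, A new approach to universality limits involving orthogonal polynomials, *Ann. of Math.* 170 (2009).
13. B. Eichinger, M. Lukić, B. Simanek, An approach to universality using Weyl m-functions, arXiv:2108.01629.
14. K. Deckers, D. S. Lubinsky, Christoffel functions and universality limits for orthogonal rational functions, *Anal. Appl.* 10 (2012).
15. L. de Branges, *Hilbert Spaces of Entire Functions*, Prentice-Hall, 1968.
16. J. D. Vaaler, Some extremal functions in Fourier analysis, *Bull. Amer. Math. Soc.* 12 (1985).
17. J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.
18. *NIST Digital Library of Mathematical Functions*, §§18.19 and 18.23.
19. E. Levin, D. S. Lubinsky, *Orthogonal Polynomials for Exponential Weights*, Springer, 2001.
20. V. Totik, Asymptotics for Christoffel functions for general measures on the real line, *J. Anal. Math.* 81 (2000); Universality and fine zero spacing on general sets, *Ark. Mat.* 47 (2009).
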